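# Total Exposure in Federated Contextual Bandits: Communicate Late or Not at All

Claude

*Autonomous unpublished manuscript*

## Abstract

We study merit-based fairness in a federated linear contextual bandit from the side of the actions. An action that serves $m$ agents for $T$ rounds receives exposure from all of them. We ask how closely this total can match its fair share, and how much communication that takes. Let the merit functions have Hölder smoothness $s\in[1,2]$, and put $q=1-s/2$. With $K$ actions, $d$ features and any fixed number $B<d$ of synchronisations, the minimax error in total exposure is, up to logarithmic factors,

$$\sqrt{\min(K,d)\,mT}\;+\;d\,(mT/d)^{q}\;+\;md\,(T/d)^{q^{B+1}}.$$

Twice differentiable merits therefore give error $\tilde O(\sqrt{\min(K,d)\,mT}+md)$ with no communication at all. For Lipschitz merits, each synchronisation halves the last exponent, and our algorithm places them all near the end of the horizon. The lower bound covers protocols in which agents decide from their data when to synchronise. We also give a differentially private version of the algorithm.

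## 1 Introduction

In a federated contextual bandit, several agents learn a common linear reward model while choosing from a common pool of actions. The actions are often people, such as crowd workers hired by many requesters. *Fairness of exposure* [2] asks that each action be chosen with probability proportional to its merit.

Solanki, Jain and Gujar [1] brought this requirement to the federated setting. They measure *fairness regret*, the $\ell_1$ distance from the fair policy accumulated round by round. Without communication it grows linearly in $m$. Their algorithm Fed-FairX-LinUCB synchronises $\tilde O(md^2)$ times, most often at the start. Its fairness regret, summed over agents, is $\tilde O(d\sqrt{mT}+md^2)$.

The example that motivates [1] is a pool of workers whose task loads should reflect their speeds. A worker's load is a sum over all requesters and all rounds. This suggests a question that we have not found in the literature: *does each action receive its fair total, and must the agents communicate to ensure it?*

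We call the error in these totals the *exposure gap*. It is at most the summed fairness regret, but it can be much smaller. Independent errors of different agents cancel, and an early error can be repaid later. The obstacle is bias. The fair policy is nonlinear in the rewards, so agents with unbiased reward estimates can all err in the same direction. Our contributions are as follows.

1. We give an algorithm, Fed-Escrow, that attains the rate in the abstract. Each agent also keeps fairness regret $\tilde O(\sqrt{dT})$ (Theorem 1).
2. We prove lower bounds matching all three terms (Theorem 2). They allow unlimited messages and synchronisations triggered by the data.
3. We give a version, Priv-Escrow, whose messages are differentially private (Theorem 3).

| Algorithm | Merit | Synchronisations | Exposure gap, up to logarithms |
|---|---|---|---|
| Fed-FairX-LinUCB [1] | Lipschitz | $\tilde O(md^2)$ | $d\sqrt{mT}+md^2$ |
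| Fed-Escrow | Lipschitz | $B$ | $\sqrt{dmT}+md(T/d)^{2^{-(B+1)}}$ |
| Fed-Escrow | Lipschitz | $\lceil\log_2\log_2T\rceil$ | $\sqrt{dmT}+md$ |
| Fed-Escrow | Lipschitz derivative | $0$ | $\sqrt{\min(K,d)\,mT}+md$ |

## 2 Related Work

**Federated Bandits.** The protocols of [3, 4] share Gram matrices so that agents can pool their data for future decisions. We use pooled data only to reassess past decisions. Late schedules with doubly exponential spacing are known from re-solving in revenue management [5, 6], where one decision maker saves computation. Our lower bound uses a pigeonhole argument over stages, as in batched bandits [7].

**Privacy.** We use the silo-level privacy of Zhou and Chowdhury [8], which implies the federated privacy of [1, 4]. For reward regret, they obtain a privacy cost of $\tilde O((md)^{3/4}\sqrt{T/\epsilon})$ with $\sqrt{mT}$ synchronisations.

**Fairness in Bandits.** Wang et al. [2] introduced fairness regret and proved a bound of $\tilde O(d\sqrt T)$ for one agent. Amortising exposure over time is an idea from ranking [9], and it has been studied for a single bandit learner [10]. The FairCo controller [11] repays exposure debts measured against estimated merits. These works do not treat several agents or communication.

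**Bias and Averaging.** That averaging removes variance but leaves bias is familiar from distributed estimation [12]. Our correction is a one-step estimator with sample splitting [13]. Moment-matching priors are the standard tool for nonsmooth functionals [14], and errors of order $(d/n)^{s/2}$ are familiar for smooth ones [15].

## 3 Model Preliminaries

### 3.1 Setting and Notations

There are $m$ agents, $K\ge2$ actions and $T\ge\max(d,2)$ rounds. In round $t$, agent $i$ sees contexts $x_t^i(a)\in\mathbb R^d$ of norm at most one. It draws an action from a distribution $\pi_t^i$ and observes that action's reward. The contexts are arbitrary but fixed in advance.

The potential rewards $y_t^i(a)$ lie in $[-1,1]$ and are independent across pairs $(i,t)$. Their means are $\mu_t^i(a)=\theta^*\cdot x_t^i(a)$, where $\|\theta^*\|\le\sqrt d$.

Agent $i$ has an $L$-Lipschitz merit function $f^i:[-2,2]\to[\gamma,\infty)$, with $\gamma>0$. This is the case $s=1$, which is the assumption of [1]. For $s\in(1,2]$ we also require $|(f^i)'(u)-(f^i)'(v)|\le L|u-v|^{s-1}$. The fair policy is $\pi^i_{*,t}(a)\propto f^i(\mu_t^i(a))$.

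**Definition 1.** The fairness regret of agent $i$ and the exposure gap of the federation are

$$FR^i=\sum_{t}\sum_a\big|\pi_t^i(a)-\pi_{*,t}^i(a)\big|,\qquad EG=\sum_a\Big|\sum_{i,t}\big(\pi_t^i(a)-\pi_{*,t}^i(a)\big)\Big|.$$

At the end of any round, any agent may call a *synchronisation*, at which all agents exchange whatever they wish. Otherwise they observe nothing about each other. They may share randomness. A *$B$-protocol* is one that synchronises at most $B$ times on every run.

We write $r=\min(K,d)$, $q=1-s/2$ and $\Lambda=\ln(2mT)$, with the convention $q^0=1$. Constants $C,C_1,\dots$ depend only on $L/\gamma$, and polynomially so. The notation $\tilde O$ hides such constants and powers of $\Lambda$.

### 3.2 Why total exposure?

A worker's income and completion time depend on the number of tasks received from all requesters together. The realised task counts differ from $\sum_{i,t}\pi_t^i$ by a martingale whose expected $\ell_1$ norm is at most $\sqrt{KmT}$. So for $K\le d$, our upper bounds hold for realised counts too. Our lower bounds always do, since $\pi_t^i$ may be a point mass.

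### 3.3 Fair policies as smooth maps

For $v\in\mathbb R^K$, let $\bar v$ be the mean of its entries, $|v|_1=\overline{|v|}$ and $|v|_2=(\overline{v^2})^{1/2}$. Functions, inequalities and the unsubscripted $|v|$ act entrywise. We drop the agent index when it is clear. Put

$$P(v)=f(v)/\overline{f(v)},\qquad \rho=(1+4L/\gamma)^{-1}.$$

Then $K\pi_{*,t}=P(\mu_t)$ and $P\ge\rho$. Let $J(v)$ be the Jacobian of $P$ if $s>1$, and zero if $s=1$. Define

$$R(u,v)=P(u)-P(v)-J(v)(u-v),\qquad H(h)=|h|^s+\overline{|h|^s}\,\mathbf 1.$$

**Lemma 1.** There is $C_1\ge1$ such that $|R(u,v)|\le C_1H(u-v)$ for all $u,v\in[-2,2]^K$. In both $|\cdot|_1$ and $|\cdot|_2$, the map $P$ is $C_1$-Lipschitz and $J(v)$ has operator norm at most $C_1$.

### 3.4 Privacy requirements

A *record* consists of all the contexts and potential rewards of one agent in one round.

**Definition 2** (silo-level privacy [8]). A protocol is $(\epsilon,\delta)$-private if each agent's whole sequence of messages is $(\epsilon,\delta)$-differentially private under replacement of one of its records.

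**Goal:** minimise $\mathbb E\,EG$ over $B$-protocols, while keeping every $FR^i$ small.

## 4 Multi-Agent Escrow Algorithm

### 4.1 Fed-Escrow

Each agent plays a plug-in fair policy, but holds back some exposure from actions whose rewards are uncertain. After a synchronisation, it estimates the nonlinear part of its past error and pays out the held exposure with that correction.

Holding back matters when $K$ is large. An underpaid action can be compensated quickly. An overpaid one can give up only about $1/K$ per round.

**Local estimates.** Let $p=\rho/8$. Independently of everything else, each round is a *local probe* with probability $p$ and a *shared probe* with probability $p$. In a probe the action is uniform.

Let $(x_\tau,y_\tau)$ be the context and reward of the action chosen in round $\tau$. With sums over local probes $\tau<t$, set

$$V_t=\lambda I+\sum x_\tau x_\tau^\top,\qquad \hat\theta_t=V_t^{-1}\sum x_\tau y_\tau,\qquad w_t(a)=\min\{1,\beta\|x_t(a)\|_{V_t^{-1}}\},$$

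where $\lambda=1/(dT^2)$ and $\beta=1+2\sqrt{\ln T}$. Call action $a$ *trusted* in round $t$ if $w_t(a)<1$. If it is trusted, let $\hat\mu_t(a)$ be $\hat\theta_t\cdot x_t(a)$ clipped to $[-2,2]$. Otherwise let $\hat\mu_t(a)=0$. The amount held back is

$$b_t=\min\{\rho/2,\;3C_1H(w_t)\}.$$

**Communication Protocol.** Let $W=C_2d\Lambda^2$ be the quantity in Lemma 2 below, and let $D=(96C_1/\rho)^2W$. First replace $B$ by $\min\{B,\lceil\log_2\log_2T\rceil\}$. Then replace it by $0$ if $T\le4B^2D$. Split the horizon into consecutive epochs $0,\dots,B$ of lengths

$$n_k=\big\lceil D(T/D)^{q^k}\big\rceil\quad(1\le k\le B),\qquad n_0=T-\sum_{k\ge1}n_k.$$

All synchronisations occur in the last $2B\sqrt{DT}$ rounds or just before them. In particular $n_0\ge1$.

**Algorithm 1: Fed-Escrow** (one agent). Start with $O=0\in\mathbb R^K$.

In each round $t$ of epoch $k$:

1. Set $g_t=P(\hat\mu_t)-b_t+O/n_k$ and $\pi_t=\big(g_t+(1-\bar g_t)\mathbf 1\big)/K$.
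2. If the round is a probe, choose an action uniformly. Otherwise draw it from $(\pi_t-2p/K)/(1-2p)$.

At the end of each epoch $k<B$:

3. Broadcast the following, with sums over that epoch:
$$A^i=\sum_t\frac1K\sum_ax_t(a)x_t(a)^\top,\qquad v^i=\frac1p\sum_{\text{shared probes}}x_ty_t.$$
4. Compute $\tilde\theta=(\sum_iA^i)^+\sum_iv^i$. For each round $t$ of the epoch, let $\tilde\mu_t(a)$ be $\tilde\theta\cdot x_t(a)$ clipped to $[-1,1]$.
5. Let $c_t$ be $R(\hat\mu_t,\tilde\mu_t)$ clipped to $[-b_t,b_t]$. Set $O=\sum_t(b_t-c_t)$, summing over the epoch. If $\bar O>\rho n_{k+1}/4$, reset $O=0$.

We always have $O\ge0$ and $1-\bar g_t\ge-\rho/4$. Hence $K\pi_t\ge\rho/4=2p$, so step 2 is valid and the action has law $\pi_t$.

### 4.2 Priv-Escrow

Fix $\epsilon,\delta\in(0,1)$ and set

$$\sigma=\frac{3\sqrt{2\ln(1.25/\delta)}}{p\,\epsilon},\qquad \nu=\sigma\sqrt m\,\big(2\sqrt d+\sqrt{2\ln(mT)}\big).$$

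In step 3, add independent $\mathcal N(0,\sigma^2)$ noise to every entry. In step 4, use $\tilde\theta=(\tilde A+2\nu I)^+\tilde v$. Here $\tilde A$ is the symmetrised sum of the noisy matrices and $\tilde v$ is the sum of the noisy vectors. Fed-Escrow is the case $\sigma=\nu=0$.

## 5 Theoretical Analysis

The gap splits into a linear noise term, which averages out across agents, and nonlinear remainders. For the last epoch, the remainder comes from the local estimates. For earlier epochs, step 5 replaces it by the smaller remainder of the pooled estimate. Proofs are in the appendix.

### 5.1 Exposure Gap Analysis

Let $\eta_\tau=y_\tau-\theta^*\cdot x_\tau$ on local probes, and $\eta_\tau=0$ in other rounds. Define

$$e_t(a)=\mathbb 1\{a\text{ trusted}\}\;x_t(a)^\top V_t^{-1}\sum_{\tau<t}x_\tau\eta_\tau,\qquad \chi_t=(|\hat\mu_t-\mu_t|-w_t)_+.$$

**Lemma 2.** There is $C_2\ge1$ such that the following hold for each agent.

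(a) The bound $\sum_t|w_t|_2^2\le W=C_2d\Lambda^2$ holds with probability at least $1-1/T$, and also in expectation.

(b) $\mathbb E[\chi_t+\chi_t^s]\le C/T$ and $\mathbb E|\hat\mu_t-\mu_t-e_t|\le\mathbb Ew_t^2+C/T$.

Let $\mathcal G$ be generated by all probe types and probe actions, the rewards of shared probes, and the privacy noise.

**Lemma 3.** Let $J_t^i$ be $\mathcal G$-measurable matrices with $|J_t^ih|_2\le C_1|h|_2$ for all $h$. Then $\mathbb E\big|\sum_{i,t}J_t^ie_t^i\big|_1\le C\sqrt{rmT\Lambda}$.

**Lemma 4.** For each epoch $k<B$, summing over all agents and all rounds of the epoch gives $\mathbb E\sum|\tilde\mu_t^i-\mu_t^i|_2^2\le Cd(1+\nu)$.

**Theorem 1.** For every $B\ge0$, Fed-Escrow is a $B$-protocol with

$$\mathbb E\,EG=\tilde O\Big(\sqrt{rmT}+d(mT/d)^q+md(T/d)^{q^{B+1}}\Big).$$

Moreover, $\mathbb E\,FR^i\le C\Lambda\sqrt{dT}$ for every agent.

### 5.2 Lower Bounds

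When agents can trigger synchronisations, the absence of a call carries information. The next lemma shows that this information is too coarse to remove the bias.

Let $N$ be even and $h>0$. For $b\in\{0,1\}$, let $\omega_b^h$ put mass $2^{1-N}\binom Nl$ on the point $(N+l)h$, for each $0\le l\le N$ with $l\equiv b\pmod 2$. Let $\mathbb E_z$ denote expectation over $U$ independent signs of mean $z$.

**Lemma 5.** Suppose $N\ge\max(2,\log_2m)$ and $h\le1/(4N\sqrt{5NU})$. Let $g_1,\dots,g_m:\{\pm1\}^U\to[0,1]$ and $G(z)=\prod_i\mathbb E_zg_i$. For $F(z)=G(z)$ and for $F(z)=zG(z)$,

$$\Big|\int F\,d\omega_0^h-\int F\,d\omega_1^h\Big|\le12\cdot2^{-N}.$$

**Theorem 2.** Let $L=2$, $\gamma=1$ and $s\in[1,2]$. Each bound below holds on some instance in which all agents have the same increasing merit function.

(a) Every protocol, even with unlimited communication, has $\mathbb E\,EG\ge\sqrt{rmT}/C$.

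(b) Every protocol, even with unlimited communication, has $\mathbb E\,EG\ge d(mT/d)^q/(C\Lambda^6)$.

(c) For $B<d$, every $B$-protocol has
$$\mathbb E\,EG\ge \frac{md\,(T/d)^{q^{B+1}}}{(C(B+1)\Lambda^3)^{B+2}}.$$

### 5.3 Privacy Guarantees

**Theorem 3.** Priv-Escrow is $(\epsilon,\delta)$-private. It satisfies the bounds of Theorem 1, with the following term added to the gap:

$$\tilde O\Big(\big(d^{3/2}\sqrt{m\ln(2/\delta)}/\epsilon\big)^{s/2}(mT)^q\Big).$$

For $B=0$ this term is absent and no messages are sent.

For $s=1$, the extra term has the order $(md)^{3/4}\sqrt{T/\epsilon}$ that [8] obtains for reward regret. Here it requires only $O(\log\log T)$ synchronisations.

## 6 Inferences

The following comparisons ignore logarithmic factors.

- **Smooth merits need no communication over long horizons.** For $s=2$, silent agents match the best centralised protocol once $T\ge md^2/r$. This covers the exponential merit used in the experiments of [1]. For $1<s<2$, they match it when $m\le rT^{s-1}/d^s$.
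- **Lipschitz merits need very little.** For fixed $B<d$, the rate $\sqrt{dmT}$ is attainable exactly when $m\le(T/d)^{1-2^{-B}}$. One late broadcast serves up to $\sqrt{T/d}$ agents.
- **Triggering does not help.** For each fixed $B<d$, a predetermined schedule is as good in the worst case as any data-dependent rule.

The results have some limits. The logarithmic loss in Theorem 2(c) grows with $B$, and we do not claim that the privacy term is optimal. We assume bounded rewards, oblivious contexts and a known horizon. Our dependence on $L/\gamma$ is polynomial, while that of [1] is linear. Finally, the summed fairness regret of Fed-Escrow is $\tilde O(m\sqrt{dT})$, so frequent communication remains useful for that objective.

## Appendix: Proofs

### Proof of Lemma 1

Rescale $f$ so that $\min f=1$. Then $1\le f\le1/\rho$, and its Lipschitz and Hölder constants are at most $L/\gamma$. The $a$-th entry of $P(v)$ is the quotient of $f(v_a)$ by $\overline{f(v)}$. The quotient map has bounded first and second derivatives on $[1,1/\rho]^2$.

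With $h=u-v$, both $|P(u)-P(v)|$ and $|J(v)h|$ are therefore at most $C(|h|+\overline{|h|}\,\mathbf 1)$. This proves the norm bounds, and also the remainder bound for $s=1$.

For $s>1$, substitute $f(u)-f(v)=f'(v)h+O(|h|^s)$ into the first-order expansion of the quotient. The remainder is $O(H(h))+O(h^2+\overline{h^2}\,\mathbf 1)$. Finally, $h^2\le4|h|^s$ because $|h|\le4$. ∎

### Proof of Lemma 2

(a) Put $\ell_t(a)=\min\{1,\|x_t(a)\|^2_{V_t^{-1}}\}$. Let $Z_t=\ell_t(a_t)$ on local probes, where $a_t$ is the chosen action, and $Z_t=0$ otherwise. The elliptical potential lemma [16] gives, on every run,

$$\sum_tZ_t\le2d\ln\big(1+T/(d\lambda)\big)=2d\ln(1+T^3).$$

Conditionally on earlier probe types and probe actions, $\mathbb E_{t-1}Z_t=p\bar\ell_t$. Hence $\mathbb E\sum_t\bar\ell_t\le Cd\Lambda$.

Since $e^{-z}\le1-z/2$ on $[0,1]$, we also have $\mathbb E\exp(\frac p2\sum_t\bar\ell_t-\sum_tZ_t)\le1$. By Markov's inequality, $\sum_t\bar\ell_t\le Cd\Lambda$ with probability at least $1-1/T$. Now use $w_t^2\le\beta^2\ell_t$.

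(b) If $a$ is untrusted, then $e_t(a)=0$ and $|\hat\mu_t(a)-\mu_t(a)|\le1=w_t(a)^2$. Both claims follow in this case.

Suppose $a$ is trusted, and write $x=x_t(a)$. Then

$$\hat\theta_t\cdot x-\mu_t(a)=e_t(a)-\lambda x^\top V_t^{-1}\theta^*.$$

The last term has absolute value at most $\sqrt{\lambda d}\,\|x\|_{V_t^{-1}}=\|x\|_{V_t^{-1}}/T$.

Write $e_t(a)=u_t(a)\cdot\eta$. The vector $u_t(a)\in\mathbb R^T$ is supported on earlier local probes and depends only on earlier probe types and probe actions. It satisfies $\|u_t(a)\|^2\le\ell_t(a)$.

Given $\mathcal G$, the $\eta_\tau$ are independent and centred, and each lies in an interval of length two. By Hoeffding's inequality, $|e_t(a)|\le(\beta-1)\|x\|_{V_t^{-1}}$ except with probability $2/T^2$.

When this bound holds, no clipping occurs, $\chi_t(a)=0$, and $|\hat\mu_t(a)-\mu_t(a)-e_t(a)|\le1/T$. On the exceptional event, use $|\hat\mu_t(a)-\mu_t(a)|\le3$, the bound $\mathbb E[e_t(a)^2\mid\mathcal G]\le1$, and Cauchy–Schwarz. ∎

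### Proof of Lemma 3

Fix an agent, and set $u_t(a)=0$ for untrusted actions. Let

$$Q=\sum_t\frac1K\sum_au_t(a)u_t(a)^\top.$$

Given $\mathcal G$, we have $\sum_tJ_te_t=\mathcal M\eta$ for a linear map $\mathcal M$ of rank at most $K$. By Cauchy–Schwarz, $|\mathcal M\xi|_2^2\le C_1^2T\,\xi^\top Q\xi$ for all $\xi\in\mathbb R^T$. The $\eta_\tau$ have conditional variance at most one, so

$$\mathbb E\big[|\mathcal M\eta|_2^2\mid\mathcal G\big]\le\operatorname{tr}(\mathcal M^*\mathcal M)\le C_1^2T\min\{\operatorname{tr}Q,\;K\|Q\|\}.\tag{1}$$

The previous proof gives $\mathbb E\operatorname{tr}Q\le\mathbb E\sum_t\bar\ell_t\le Cd\Lambda$. We now show that $\mathbb E\|Q\|\le C\Lambda$.

Let $Y_t=u_t(a_t)u_t(a_t)^\top$ on local probes, and $Y_t=0$ otherwise. Then $0\preceq Y_t\preceq I$ and $\sum_t\mathbb E_{t-1}Y_t=pQ$.

Fix $\xi\in\mathbb R^T$. Let $\hat\xi_t$ be the ridge prediction at $x_t$ when the earlier local probes are given labels $\xi_\tau$. With sums over local probes, the ridge identity [17] states that

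$$\sum_t\frac{(\xi_t-\hat\xi_t)^2}{1+\|x_t\|^2_{V_t^{-1}}}=\min_\theta\Big\{\lambda\|\theta\|^2+\sum_t(\xi_t-\theta\cdot x_t)^2\Big\}\le\|\xi\|^2.$$

(Adding one observation raises the minimum by exactly the corresponding term on the left.) When the probed action is trusted, the denominator is at most two. The triangle inequality therefore gives

$$\xi^\top\Big(\sum_tY_t\Big)\xi=\sum_{\text{trusted local probes}}\hat\xi_t^2\le(1+\sqrt2)^2\|\xi\|^2\le6\|\xi\|^2.$$

We use the following consequence of Lieb's theorem [18]. For a fixed symmetric matrix $S$ and a random symmetric matrix $X$,

$$\mathbb E\operatorname{tr}e^{S+X}\le\operatorname{tr}e^{S+\log\mathbb Ee^X}.$$

Since $\log\mathbb E_{t-1}e^{-Y_t}\preceq-\frac12\mathbb E_{t-1}Y_t$, iterating gives $\mathbb E\operatorname{tr}\exp(\frac p2Q-\sum_tY_t)\le T$. This trace is at least $\exp(\frac p2\|Q\|-6)$. By Jensen's inequality, $\mathbb E\|Q\|\le2(6+\ln T)/p$.

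Thus (1) has expectation at most $CrT\Lambda$. Given $\mathcal G$, the vectors $\mathcal M\eta$ of different agents are independent and centred. Add their second moments and use $|\cdot|_1\le|\cdot|_2$. ∎

### Proof of Lemma 4

Let $A=\sum_iA^i$ and $v=\sum_iv^i$, before noise is added. Clipping only reduces error, so the sum in question is at most $\|\tilde\theta-\theta^*\|_A^2$. Also $\mathbb Ev=A\theta^*$ and $\operatorname{Cov}(v)\preceq A/p$.

If $\sigma=0$, the expectation of this norm squared is $\operatorname{tr}(A^+\operatorname{Cov}(v))\le d/p$.

Suppose $\sigma>0$. A $d\times d$ standard Gaussian matrix has norm at most $2\sqrt d+z$ with probability at least $1-e^{-z^2/2}$. Hence $\|\tilde A-A\|\le\nu$ except with probability $1/(mT)$. The exceptional event contributes at most $4$, because the sum is always at most $4mT$.

Outside that event, $\tilde A+2\nu I\succeq A+\nu I$, and so

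$$\|\tilde\theta-\theta^*\|_A\le\|v-A\theta^*\|_{(A+\nu I)^{-1}}+\|\tilde v-v\|/\sqrt\nu+3\sqrt\nu\,\|\theta^*\|.$$

The second moments of the three terms are at most $d/p$, $dm\sigma^2/\nu\le\nu$, and $9\nu d$. ∎

### Proof of Theorem 1

We allow any $\nu\ge0$, so that the argument also covers Priv-Escrow.

Capping $B$ costs at most a factor of two, since $(T/d)^{q^{B+1}}\le2$ at the cap. If $B$ was replaced by zero because $T\le4B^2D$, then $EG\le2mT=\tilde O(md)$. So it suffices to prove the bound for the value of $B$ that the algorithm uses.

**Step 1: repayments fit in the next epoch.** Every epoch satisfies $n_k\le2D(T/D)^{q^k}$. On the event of Lemma 2(a), Hölder's inequality gives

$$\sum_{t\in\text{epoch }k}|w_t|_2^s\le n_k^qW^{1-q}\le2(W/D)^{1/2}\,D(T/D)^{q^{k+1}}.\tag{2}$$

By Jensen's inequality, the same bound holds in expectation.

We have $\bar b_t\le6C_1|w_t|_2^s$ and $\bar O\le2\sum_t\bar b_t$. So (2) and the choice of $D$ give $\bar O\le\rho n_{k+1}/4$. An agent therefore ever resets $O$ with probability at most $1/T$. The amounts it discards have total $|\cdot|_1$ norm at most $T$. Resets thus add $O(m)$ to the expected gap, and we ignore them below.

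**Step 2: decomposition.** Let $\Gamma=\sum_{i,t}(g_t^i-P^i(\mu_t^i))$. Then $EG=|\Gamma-\bar\Gamma\mathbf 1|_1\le2|\Gamma|_1$. Attribute each repayment $b_t-c_t$ to the round $t$ that produced it.

A round before the last epoch contributes

$$P(\hat\mu_t)-c_t-P(\mu_t)=J(\tilde\mu_t)(\hat\mu_t-\mu_t)-R(\mu_t,\tilde\mu_t)+\big(R(\hat\mu_t,\tilde\mu_t)-c_t\big).\tag{3}$$

A round in the last epoch contributes

$$P(\hat\mu_t)-b_t-P(\mu_t)=J(\mu_t)(\hat\mu_t-\mu_t)+\big(R(\hat\mu_t,\mu_t)-b_t\big).\tag{4}$$

**Step 3: linear terms.** The Jacobians in (3) and (4) are $\mathcal G$-measurable. Split $\hat\mu_t-\mu_t$ into $e_t$ and the rest. By Lemmas 2 and 3, the linear terms contribute at most $C\sqrt{rmT\Lambda}+CmW$ in expectation.

**Step 4: pooled remainders.** By Lemma 1, $|R(\mu_t,\tilde\mu_t)|_1\le2C_1|\tilde\mu_t-\mu_t|_2^s$. Lemma 4 and Hölder's inequality bound the expected sum by

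$$CB\,(mT)^q\,\big(d(1+\nu)\big)^{s/2}.\tag{5}$$

**Step 5: clipping.** We have $|\hat\mu_t-\tilde\mu_t|\le w_t+\chi_t+|\tilde\mu_t-\mu_t|$. So Lemma 1 gives

$$|R(\hat\mu_t,\tilde\mu_t)-c_t|\le\big(3C_1H(w_t)-\rho/2\big)_++3C_1\big(H(\chi_t)+H(\tilde\mu_t-\mu_t)\big).$$

For $x\ge0$ and $c>0$, we have $(x-c)_+\le c^{1-2/s}x^{2/s}$. Also $\overline{H(w_t)^{2/s}}\le4|w_t|_2^2$. The first term therefore has $|\cdot|_1$ norm at most $C|w_t|_2^2$. By Lemma 2, the expected total is at most $CmW$ plus a constant multiple of (5).

**Step 6: the last epoch.** The last bracket in (4) has $|\cdot|_1$ norm at most $C(|w_t|_2^s+\overline{\chi_t^s})$. By (2) and Lemma 2(b), its expected total is at most

$$CmD(T/D)^{q^{B+1}}+Cm=\tilde O\big(md(T/d)^{q^{B+1}}\big).$$

Since $(mT)^qd^{s/2}=d(mT/d)^q$, Steps 3–6 prove the bound on the gap.

**Step 7: fairness regret.** In each round,

$$|K\pi_t-P(\mu_t)|_1\le2\big(C_1|\hat\mu_t-\mu_t|_1+\bar b_t+\bar O/n_k\big).$$

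Repayments total at most $2\sum_t\bar b_t$, and $w_t^s\le w_t$. Hence $FR^i\le C\sum_t(|w_t|_2+\bar\chi_t)$. By Lemma 2, this has expectation at most $C\sqrt{TW}$. ∎

### Proof of Lemma 5

For complex $z$, put $\mathcal L_z(\xi)=\prod_{l=1}^U(1+z\xi_l)$. Extend the definition of $\mathbb E_z$ by $\mathbb E_zg=\mathbb E_0[g\mathcal L_z]$. This is a polynomial in $z$. Let $z_0=1/\sqrt{5NU}$ and suppose $|z|\le z_0$.

The hypercontractive inequality [19] states that $\|\phi\|_N^2\le\sum_S(N-1)^{|S|}|\hat\phi(S)|^2$ for functions $\phi$ on the uniform cube. It holds for complex-valued $\phi$ because the noise operator is positive. Hence

$$\|\mathcal L_z-1\|_N^2\le(1+N|z|^2)^U-1\le e^{1/5}-1<\tfrac14.$$

Let $0\le g\le1$. Since $\mathbb E_0\mathcal L_z=1$,

$$\mathbb E_zg=1-\mathbb E_0[1-g]-\mathbb E_0[(1-g)(\mathcal L_z-1)].$$

It follows that

$$|\mathbb E_zg|\le1+\mathbb E_0\big[(1-g)(|\mathcal L_z-1|-1)\big]\le1+\mathbb E_0|\mathcal L_z-1|^N\le1+2^{-N}\le1+\tfrac1m.$$

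So $|F|\le3$ on the disc $|z|\le z_0$. By Cauchy's estimate, the coefficient of $z^j$ in $F$ has modulus at most $3z_0^{-j}$.

The two measures agree on polynomials of degree below $N$, because an $N$-th finite difference annihilates these. Both measures are supported in $[0,z_0/2]$. There, the remaining terms of $F$ sum to at most $6\cdot2^{-N}$ in modulus. ∎

### Proof of Theorem 2

**Part (a).** Let $r'=\min(d,\lfloor K/2\rfloor)\ge r/3$. Form $2r'$ disjoint groups of actions, each of size $k_0=\lfloor K/(2r')\rfloor\ge K/(4r')$. In every round, give the groups the contexts $\pm\mathbf e_1,\dots,\pm\mathbf e_{r'}$, and give any other action context zero.

Take $f(v)=4+v$ and rewards in $\{\pm1\}$. Let $\theta_1^*,\dots,\theta_{r'}^*$ be independent and uniform on $\{\pm\Delta\}$, where $\Delta=\frac18\sqrt{r'/(mT)}$.

The fair total of the group with context $\mathbf e_j$ is $mT(k_0/K)(1+\theta_j^*/4)$. Estimate the sign of $\theta_j^*$ by comparing the group's total exposure with $mTk_0/K$. Each wrong sign adds at least $mT\Delta/(16r')$ to the gap.

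Flipping one sign changes the law of the whole history by a KL divergence of at most $3\Delta^2$ times the expected number of pulls of the two affected groups. Averaged over $j$ and over the signs, this is at most $3\Delta^2mT/r'=3/64$. By Pinsker's and Jensen's inequalities, the average probability of a wrong sign is at least $1/4$. Thus $\mathbb E\,EG\ge mT\Delta/64$.

**Part (c).** Let $N$ be the least positive even integer with $2^N\ge10^8N^3mT^4$. Then $N=O(\Lambda)$.

*The merit function.* For each $h\in\{1,\frac12,\frac14,\dots\}$, define

$$\psi(v)=\frac{h^s}{10}\sin^2\frac{\pi v}{2h}\qquad\text{for }v\in[Nh,2Nh].$$

Set $\psi(0)=0$ and extend $\psi$ to be odd. Both $\psi$ and $\psi'$ vanish at the ends of each interval, and $|\psi'|\le\pi/20$.

For $s>1$, the derivative is $(s-1)$-Hölder with constant $\pi^2/20$ on each interval. It is therefore Hölder with constant $\pi^2/10$ everywhere. So $f(v)=4+v+\psi(v)$ is increasing and admissible. On the support of $\omega_b^h$, we have $\psi=bh^s/10$.

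*The stages.* Put

$$u=T/d,\qquad \kappa=16\cdot76800\,(B+1)N^3,\qquad \hat n_k=d\,u^{q^k}/\kappa^{k+1}.$$

Note that $\hat n_{k+1}=\hat n_k\,u^{-q^ks/2}/\kappa$.

If $\hat n_B\ge1$, end the horizon with stages $0,\dots,B$ of lengths $n_k=\lceil\hat n_k\rceil\le2\hat n_k$. Their total length is at most $4T/\kappa\le T$. If $\hat n_B<1$, use only stage $B$, consisting of the last round. All earlier rounds have zero contexts and zero rewards.

Give each stage its own block of $\lfloor d/(B+1)\rfloor$ coordinates, which its rounds use cyclically. Each agent meets a coordinate of stage $k$ at most $U_k=\lceil u^{q^k}\rceil$ times.

Fix disjoint sets $\mathcal A_+$ and $\mathcal A_-$ of $\lfloor K/2\rfloor$ actions each, and let $\alpha=\lfloor K/2\rfloor/K\in[\frac13,\frac12]$. In a round that uses coordinate $j$, the actions in $\mathcal A_\pm$ have context $\pm\mathbf e_j$. Their reward is $\pm\xi$, where $\xi$ is a fresh sign of mean $\theta_j^*$, drawn independently for each agent. A leftover action has context and reward zero.

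The merits in such a round sum to $4K$. So the fair share of $\mathcal A_+$ is

$$\alpha\big(1+\theta_j^*/4+\psi(\theta_j^*)/4\big).$$

Let $h_k$ be the largest power of two not exceeding $1/(4N\sqrt{5NU_k})$. Then $h_k^2\ge u^{-q^k}/(640N^3)$. Consequently,

$$\Delta_k:=\frac{\alpha mn_kh_k^s}{40}\ge\max\Big\{16(B+1)m\hat n_{k+1},\;\frac1{76800N^3T}\Big\}.\tag{6}$$

The stages after $k$ have at most $4\hat n_{k+1}$ rounds in total. They can therefore change the surplus of $\mathcal A_+$ (its exposure minus its fair share) by at most $\Delta_k/4$.

*A silent stage.* Under the prior $\mathbb P_0$, draw the coordinates of each block $k$ independently from $\omega_0^{h_k}$. Unused coordinates are zero.

Call a stage *silent* if no synchronisation occurs between two of its rounds. Every run has a silent stage: either there are $B+1$ stages, or there is a stage of one round. Choose $k$ such that the event $S$ that stage $k$ is silent has $\mathbb P_0(S)\ge1/(B+1)$. Define $\mathbb P_1$ by using $\omega_1^{h_k}$ in block $k$ instead. Below, $\mathbb E^b$ denotes expectation under $\mathbb P_b$.

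Condition on all random seeds, all coordinates outside block $k$, and all rewards before stage $k$. These have the same law under both priors and are independent of block $k$. They determine the surplus $\Gamma_0$ of $\mathcal A_+$ before the stage, and $|\Gamma_0|\le mT$.

Consider how agent $i$ would act during the stage if no synchronisation took place. Let $S_i$ indicate that it would make no call between two rounds of the stage. Let $Y_i\in[0,n_k]$ be the exposure it would give to $\mathcal A_+$. Both depend only on its own signs in the stage, and $\mathbb 1_S=\prod_iS_i$.

On $S$, under $\mathbb P_b$, the surplus at the end of the stage is $\Gamma'-b\Delta_k$, where

$$\Gamma'=\Gamma_0+\sum_iY_i-\alpha m\sum_{t\in\text{stage }k}\big(1+\theta^*_{j(t)}/4\big)$$

and $j(t)$ is the coordinate used in round $t$.

*Comparing the priors.* Pass from $\mathbb P_0$ to $\mathbb P_1$ one coordinate $j$ at a time. Condition further on the other coordinates of the block and on their signs. Then $S_i$ and $Y_iS_i/n_k$ are $[0,1]$-valued functions of agent $i$'s signs for coordinate $j$. There are at most $U_k$ of these signs.

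Given $\theta_j^*=z$, the probability of $S$ therefore has the form $G(z)$ in Lemma 5. The conditional mean of $\Gamma'\mathbb 1_S$ is a linear combination of functions of the forms $G(z)$ and $zG(z)$. The absolute values of its coefficients sum to at most $3mT$. Summing over at most $d$ coordinates gives

$$|\mathbb P_0(S)-\mathbb P_1(S)|\le12d\,2^{-N},\qquad \big|\mathbb E^0[\Gamma'\mathbb 1_S]-\mathbb E^1[\Gamma'\mathbb 1_S]\big|\le\zeta:=36dmT\,2^{-N}.$$

On $S$, we have $EG\ge|\Gamma'-b\Delta_k|-\Delta_k/4$. Using $\Delta_k\le mT$, we obtain

$$\mathbb E^0EG+\mathbb E^1EG\ge\Delta_k\mathbb P_1(S)-\zeta-\frac{\Delta_k}4\big(\mathbb P_0(S)+\mathbb P_1(S)\big)\ge\frac{\Delta_k}{2(B+1)}-2\zeta.$$

By (6), the choice of $N$ and $B+1\le d\le T$, we have $2\zeta\le\Delta_k/(4(B+1))$. So some instance has

$$\mathbb E\,EG\ge\frac{\Delta_k}{8(B+1)}\ge m\hat n_{B+1}=\frac{md\,u^{q^{B+1}}}{\kappa^{B+2}}.$$

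**Part (b).** When all agents have the same merit function, a single agent playing $mT$ rounds can simulate any protocol with the same exposure gap. Apply part (c) with one agent, horizon $mT$ and $B=0$. ∎

### Proof of Theorem 3

Condition on the probe types and probe actions, which are independent of the records. Each noiseless message is then a fixed sum of contributions from individual records. It does not depend on the agent's estimates or on earlier messages.

Replacing one record affects only one message. It changes $A^i$ by at most $\sqrt2$ in Frobenius norm and $v^i$ by at most $2/p$. The whole sequence of messages thus has $\ell_2$-sensitivity at most $3/p$.

For $\epsilon<1$, Gaussian noise whose standard deviation is $\sqrt{2\ln(1.25/\delta)}/\epsilon$ times the sensitivity gives $(\epsilon,\delta)$-privacy [20]. The schedule is independent of the data, so it reveals nothing. This proves privacy.

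The proof of Theorem 1 allowed any $\nu\ge0$, and $\nu$ entered only through (5). Substituting its value gives the additional term. ∎
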